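# A Short Proof of the Co-Occurring Directions Bound for Approximate Matrix Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mroueh, Marcheret and Goel that the *co-occurring directions* sketch of length $\ell$ approximates $XY^\top$ to within $2\|X\|_F\|Y\|_F/\ell$ in spectral norm. We assign a weight to each pair of columns and count stored and unread pairs together. Insertions then need no analysis, and a shrinkage needs one application of Cauchy–Schwarz. No property of the nuclear norm is used. The proof also covers merged sketches. A few more lines give the low rank guarantee, with constant 6 in place of 8, and the sharper bound of Luo, Chen, Xie and Ye.

## 1 Introduction

In streaming Approximate Matrix Multiplication (AMM), the columns of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ arrive in pairs. The task is to maintain matrices $B_X,B_Y$ with only $\ell$ columns such that $B_XB_Y^\top$ is close to $XY^\top$.

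For $X=Y$, a deterministic solution is Liberty's *frequent directions* [Lib13], a matrix version of the frequent items algorithm of [MG82]. Mroueh, Marcheret and Goel [MMG17] treated general $X,Y$ with *co-occurring directions*. Their main theorem is the bound

$$\|XY^\top-B_XB_Y^\top\|\le \frac{2\|X\|_F\|Y\|_F}{\ell}. \tag{1}$$

Their proof is the simplest earlier one that we know. It first bounds the error by the sum of the shrinkage thresholds. It then bounds that sum by following the nuclear norm of $B_XB_Y^\top$ through every insertion and every shrinkage. The sharper analysis in [LCXY21] takes both estimates as a lemma. Liberty [Lib22] gave a very short proof for frequent directions, but it relies on positive semidefiniteness.

In this paper we regard the algorithm as rewriting its input in place. Each rewriting consumes weight in proportion to the distance it moves the product, and (1) follows because the input has limited weight. The algorithm and the constant are unchanged.

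Section 2 recalls the algorithm, states the results and compares the two arguments. Section 3 contains the proofs, and Section 4 credits the ideas they draw on.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The $i$-th column of $C$ is $C_i$, and $sr(C)=\|C\|_F^2/\|C\|^2$. Two matrices with equally many columns have *weight*

$$w(C,D)=\sum_i\|C_i\|\,\|D_i\|.$$

## 2 Weights from Covariance to Correlation

### 2.1 Covariance Sketching: *the Trace*

The analysis of frequent directions charges the error to the quantity $\operatorname{Tr}(CC^\top)$, where $C$ is the sketch. This quantity has two readings:

$$\operatorname{Tr}(CC^\top)=\sum_j\sigma_j(CC^\top)=\sum_i\|C_i\|^2 .$$

For a product $CD^\top$ the readings differ. The first becomes the nuclear norm, used in [MMG17], which is only subadditive when columns are appended. The second becomes $w(C,D)$, which is exactly additive. We use the second.

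### 2.2 Correlation Sketching: *the Weight*

Fix an even $\ell$ with $2\le\ell\le\min(m_x,m_y)$. *Slot* $j$ of the sketch consists of the $j$-th columns of $B_X$ and $B_Y$. It is *free* when both are zero.

**Algorithm 1** (Co-occurring directions [MMG17]). Start from $B_X=0\in\mathbb R^{m_x\times\ell}$ and $B_Y=0\in\mathbb R^{m_y\times\ell}$. For $i=1,\dots,n$:

1. *Insertion.* Put $(X_i,Y_i)$ in a free slot.
2. *Shrinkage.* If no slot is free, take a singular value decomposition
$$B_XB_Y^\top=U\Sigma V^\top,\qquad U^\top U=V^\top V=I_\ell,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\ell).$$
With $\delta=\sigma_{\ell/2}$ and $\tilde\Sigma=\max(\Sigma-\delta I_\ell,0)$, set
$$B_X\gets U\tilde\Sigma^{1/2},\qquad B_Y\gets V\tilde\Sigma^{1/2}.$$

Return $(B_X,B_Y)$.

The product $B_XB_Y^\top$ is never formed. One computes thin QR factorizations $B_X=Q_xR_x$ and $B_Y=Q_yR_y$, then the $\ell\times\ell$ decomposition $R_xR_y^\top=\hat U\Sigma\hat V^\top$, and takes $U=Q_x\hat U$, $V=Q_y\hat V$.

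#### 2.2.1 Main Results

Theorem 1 contains the main theorem of [MMG17], which is Theorem 2 there.

**Theorem 1 (AMM).**

1) *The output of Algorithm 1 satisfies*
$$\|XY^\top-B_XB_Y^\top\|\le\frac2\ell\Big(w(X,Y)-w(B_X,B_Y)\Big)\le\frac{2\|X\|_F\|Y\|_F}{\ell}. \tag{2}$$

2) *Its time is $O(n(m_x+m_y+\ell)\ell)$ and its space is $O((m_x+m_y+\ell)\ell)$.*

The next two results are consequences. The first is Theorem 3 of [MMG17], where the constant is 8.

**Theorem 2 (Low Rank Product Approximation).** *For $k\le\ell$, let $U_k,V_k$ hold the first $k$ left and right vectors in a singular value decomposition of $B_XB_Y^\top$. Put $P=U_kU_k^\top$ and $Q=V_kV_k^\top$. If $\varepsilon>0$, $\sigma_{k+1}(XY^\top)>0$ and*

$$\ell\ge 6\,\frac{\sqrt{sr(X)sr(Y)}}{\varepsilon}\,\frac{\|X\|\|Y\|}{\sigma_{k+1}(XY^\top)},$$

*then $\|XY^\top-(PX)(QY)^\top\|\le(1+\varepsilon)\,\sigma_{k+1}(XY^\top)$.*

**Theorem 3 (Sharper AMM Bound [LCXY21]).** *For every integer $0\le k<\ell/2$,*

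$$\|XY^\top-B_XB_Y^\top\|\le\frac{2}{\ell-2k}\Big(\|X\|_F\|Y\|_F-\sum_{j\le k}\sigma_j(XY^\top)\Big).$$

#### 2.2.2 Discussion of Main Results

Our proof of Theorem 1 and the original are both amortized arguments in the manner of [MG82]. Both inspect the diagonal of $\Sigma-\tilde\Sigma$, and both end with Cauchy–Schwarz. They differ as follows.

| | Proof in [MMG17] | Proof below |
|---|---|---|
| Quantity followed | Nuclear norm of the sketch product, which can rise and fall | Weight of stored and unread pairs, which never rises |
| Insertion | Estimated at every step | Changes nothing |
| Key inequality | Triangle inequality for the nuclear norm, quoted | Cauchy–Schwarz for vectors, applied in (3) |
| Summation | Two telescoping identities, one split in two, joined through the sum of thresholds | One sum over shrinkages |

The constant in (1) cannot be improved. Let $X=Y$ consist of the columns $e_1,\dots,e_{\ell/2}$, repeated $2t$ times in this order, so that $n=t\ell$. Whenever the sketch fills, its product is $2\sum_{j\le\ell/2}e_je_j^\top$, and the shrinkage erases it. The final error is $2t=2\|X\|_F^2/\ell$.

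#### 2.2.3 Running Time Analysis and Parallelization

**Running Time.** The count is that of [MMG17], with the usual costs for dense factorizations. With a list of free slots, an insertion costs $O(m_x+m_y)$. A shrinkage costs $O((m_x+m_y+\ell)\ell^2)$. It frees every slot $j\ge\ell/2$, so there are at most $2n/\ell$ shrinkages. The total time is therefore $O(n(m_x+m_y+\ell)\ell)$. The algorithm stores a constant number of matrices of sizes $m_x\times\ell$, $m_y\times\ell$ and $\ell\times\ell$, which gives the space bound.

**Parallelization.** It is stated without proof in [MMG17] that chunks of the input can be sketched separately, and the results concatenated and sketched again. The proof below gives (2) for any tree of such merges. Let its two sums run over all pairs that are stored on, or waiting to be read by, any machine. Passing a pair from one machine to another changes neither sum.

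## 3 Proofs

**Proof of Theorem 1.** At any moment let

$$S=\sum xy^\top,\qquad W=\sum\|x\|\,\|y\|,$$

where $(x,y)$ runs over the column pairs that are *in the sketch or still unread*. An insertion only relocates a pair, so it changes neither sum.

Consider a shrinkage of a sketch $(C,D)$ with $CD^\top=U\Sigma V^\top$. It subtracts $U(\Sigma-\tilde\Sigma)V^\top$ from $S$. The diagonal entries $\min(\sigma_j,\delta)$ of $\Sigma-\tilde\Sigma$ lie in $[0,\delta]$, and the first $\ell/2$ equal $\delta$. So $S$ moves by $\delta$ in spectral norm.

The columns of $U$ and $V$ are unit vectors, so the new sketch has weight $\operatorname{Tr}\tilde\Sigma$. Since $U^\top$ and $V^\top$ do not increase lengths, Cauchy–Schwarz shows that the old sketch had weight

$$w(C,D)\ \ge\ \sum_i\langle U^\top C_i,\,V^\top D_i\rangle\ =\ \operatorname{Tr}(U^\top CD^\top V), \tag{3}$$

and the right side is $\operatorname{Tr}\Sigma$. So $W$ drops by at least $\operatorname{Tr}(\Sigma-\tilde\Sigma)\ge\ell\delta/2$.

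Every step thus moves $S$ by at most $2/\ell$ times the drop in $W$. Over the whole run, $S$ goes from $XY^\top$ to $B_XB_Y^\top$, and $W$ goes from $w(X,Y)$ to $w(B_X,B_Y)\ge0$. Adding up the steps gives the first inequality in (2). The second follows from $w(X,Y)\le\|X\|_F\|Y\|_F$, which is Cauchy–Schwarz.

Part 2 was shown in Section 2.2.3. ∎

For the two consequences, write $A=XY^\top$, $B=B_XB_Y^\top$ and $E=A-B$.

**Proof of Theorem 2.** We have

$$A-PAQ=(B-PBQ)+E-PEQ .$$

The matrix $PBQ$ is the singular value decomposition of $B$ truncated after $k$ terms, so $\|B-PBQ\|=\sigma_{k+1}(B)$. Weyl's inequality states that $|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|$ for all $j$ and all matrices $A,B$ of equal size [HJ13, §7.3]. Hence

$$\|A-PAQ\|\le\sigma_{k+1}(A)+3\|E\|\le\sigma_{k+1}(A)+\frac{6\|X\|_F\|Y\|_F}{\ell}.$$

Since $\sqrt{sr(X)sr(Y)}\,\|X\|\|Y\|=\|X\|_F\|Y\|_F$, the hypothesis on $\ell$ makes the last term at most $\varepsilon\,\sigma_{k+1}(A)$. ∎

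**Proof of Theorem 3.** Inequality (3) holds for any pair $(C,D)$ and any $U,V$ with equally many orthonormal columns. Apply it to $(B_X,B_Y)$, with $U,V$ holding the first $k$ left and right singular vectors of $A$. Each diagonal entry of $U^\top EV$ is at most $\|E\|$, so

$$\sum_{j\le k}\sigma_j(A)=\operatorname{Tr}(U^\top BV)+\operatorname{Tr}(U^\top EV)\le w(B_X,B_Y)+k\|E\|.$$

By (2), $w(B_X,B_Y)\le w(X,Y)-\frac\ell2\|E\|\le\|X\|_F\|Y\|_F-\frac\ell2\|E\|$. Substitute and solve for $\|E\|$. ∎

## 4 Previous Work on Sketching Bounds

**Frequent Items** [MG82]. The principle that each unit of error destroys many units of mass is due to Misra and Gries. Bounding the error by the mass lost, as in (2), is how [ACH+12] prove that this summary can be merged.

**Frequent Directions** [Lib13, GLPW16, Lib22]. For $X=Y$ the weight is the squared Frobenius norm, and (2) is Liberty's estimate. His short proof in [Lib22] compares the spectral norm of each removed matrix with its trace. Ours is the counterpart for products that need not be symmetric or square.

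**Co-occurring Directions** [MMG17, LCXY21]. The algorithm, the bound (1), the cost analysis and the low rank guarantee come from [MMG17], the closest earlier work. The sum $w(X,Y)$ appears there as a bound on the total increase of the nuclear norm. Theorem 3 is due to [LCXY21], who derive it from the two estimates of [MMG17] and a further nuclear norm lemma.

**Column Weights.** The products $\|X_i\|\|Y_i\|$ are the sampling weights of [DKM06]. Their sum bounds the nuclear norm of a buffer in [WZ20]. The sliding window algorithms of [YCC25, XGZW25] use such products to decide when to remove a pair from the sketch.

**Factorization Norms.** It is classical that the nuclear norm of $M$ is the least weight of a factorization $M=CD^\top$; see [SRJ04, Lemma 1] for the Frobenius form. Inequality (3) is the elementary computation behind that fact, and we do not claim it as new. Our contribution is to follow the weight of the actual factors, unread input included, in place of that minimum.

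## 5 Conclusion

The error bound for co-occurring directions follows from one property of a shrinkage: it moves the product by at most $2/\ell$ times the weight it removes. The argument does not depend on when or on which machine shrinkages occur, so it treats the streaming and merged sketches at once.

## References

[ACH+12] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi. Mergeable summaries. PODS, 2012.

[DKM06] P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.* 36(1), 2006.

[GLPW16] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45(5), 2016.

[HJ13] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

[LCXY21] L. Luo, C. Chen, G. Xie and H. Ye. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. AAAI, 2021. arXiv:2009.02553.

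[Lib13] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[Lib22] E. Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

[MG82] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming* 2, 1982.

[MMG17] Y. Mroueh, E. Marcheret and V. Goel. Co-occuring directions sketching for approximate matrix multiply. AISTATS, 2017. arXiv:1610.07686.

[SRJ04] N. Srebro, J. D. M. Rennie and T. S. Jaakkola. Maximum-margin matrix factorization. NIPS, 2004.

[WZ20] Y. Wan and L. Zhang. Approximate multiplication of sparse matrices with limited space. arXiv:2009.03527, 2020.

[XGZW25] H. Xian, Q. Guo, J. Zhang and S. Wang. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940, 2025.

[YCC25] Z. Yao, M. Chen and C. Chen. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830, 2025.
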